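\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Cop}{\overline C}

\title{\textbf{Max-Stability and the Common Clock under Dependent Censoring:\\
A Proof by Exchanging Two Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Gueye, Helali and Wade on dependent censoring in a
generalized Cox model: outside the independent case, the survival copula is
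max-stable exactly when the three reductions are multiples of one clock. We give
a simpler proof. One substitution shows that, between any two times, the
interaction reduction is multiplied by the larger of the two marginal growth
factors. Exchanging the two times shows that it is also multiplied by the smaller
one. The factors therefore coincide, and their common value is the clock. The
argument needs max-stability only at points of the calendar-time diagonal, and it
extends to reductions with flat portions.
\end{abstract}

\section{Introduction}

Under right censoring, an event time $T$ and a censoring time $C$ are seen only
through their minimum and a mark telling which came first. Such data do not
determine the joint law of $(T,C)$, as Tsiatis \cite{Tsiatis} showed, and in
general they only bound the margins \cite{Peterson}. Inference under dependent
censoring therefore rests on a structural restriction, such as the known copula
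of Zheng and Klein \cite{ZK}, and one needs to know exactly what a given
restriction imposes.

\medskip\noindent
One such restriction is a common shock. The exponential model of Marshall and
Olkin \cite{MO} was extended to general shock distributions by Li and Pellerey
\cite{LP}. Escobar-Bach and Helali \cite{EBH} applied this extension to censored
data with ties, and Chen and Gui \cite{CG} study a variant in which the common
shock may be inactive. Survival functions of the Marshall--Olkin type also arise
from first-passage constructions, including the Sibuya copulas of Hofert and
Vrins \cite{HV} and the generalized Cox models of \cite{GJ,GQcox}.

\medskip\noindent
In the generalized Cox setting, Gueye, Helali and Wade
\cite[Theorem~3.3]{GHW} prove that a survival copula other than the product is
max-stable if and only if the cumulative hazards of $T$, $C$ and $T\wedge C$ are
proportional. Their identification and efficiency theory for the max-stable model
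starts from this theorem. They present both the theorem and its proof as the
bivariate case of work by Gueye and Quintos \cite{GQsib}, which we know only
through their account. That proportional hazards give a max-stable copula is
classical; see \cite[Remark~3.1]{HV} and \cite[Section~2]{EBH}. For exchangeable
shock models, the converse follows from Mai, Schenk and Scherer
\cite[Proposition~2.2]{MSS}, who evaluate the max-stability identity on the
diagonal.

\medskip\noindent
The proofs of the converse in \cite{GHW} and \cite{MSS} reduce the problem to a
functional equation in one variable. When the margins are equal, the diagonal
provides this reduction. When they differ, scaling may move a point off the
diagonal, and \cite{GHW} instead isolates each margin in turn by taking the other
coordinate sufficiently large.

\medskip\noindent
We show that the margins need not be isolated. Suppose that, from a time $t$ to a
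time $\tau$, the two marginal cumulative hazards are multiplied by $r_1$ and
$r_2$. If $\Gamma$ is the cumulative hazard of the common shock, max-stability at
the point $(t,t)$ gives
\[
\Gamma(\tau)=\max(r_1,r_2)\,\Gamma(t).
\]
Exchanging $t$ and $\tau$ turns the maximum into a minimum. Hence
$r_1=r_2=\Gamma(\tau)/\Gamma(t)$ as soon as $\Gamma(t)\ne0$, and this is the
required proportionality. Starting from the diagonal is as in \cite{MSS}. Our
contribution is the choice of the exponent $\max(r_1,r_2)$ and the exchange of
the two times.

\medskip\noindent
Section~\ref{sec:model} sets out the model. Section~\ref{sec:clock} states the
characterization, compares the proofs, and gives an extension.
Section~\ref{sec:ident} recalls the consequences for identification, and
Section~\ref{sec:conclusion} concludes. All proofs are in
Appendix~\ref{sec:proofs}; none relies on a result of the papers cited above.

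\section{Static Reductions and Observation Schemes}
\label{sec:model}

\subsection{The reduction model}

We use the static model and the notation of \cite[Section~2]{GHW}. It is
specified by three deterministic functions $\Lambda^1,\Lambda^2,\Lambda^{12}$ on
$[0,\infty)$, called reductions. With the interaction reduction
$\Gamma=\Lambda^1+\Lambda^2-\Lambda^{12}$, the law of $(T,C)$ is given by
\begin{equation}\label{eq:law}
\Pp(T>t,\,C>s)=\exp\{-\Lambda^1(t)-\Lambda^2(s)+\Gamma(t\wedge s)\},
\qquad t,s\ge0.
\end{equation}
The following condition is in force throughout.

\begin{assumption}[Admissibility]\label{ass:adm}
The three reductions are continuous and vanish at zero, and each of the functions
$\Gamma$, $\Lambda^1-\Gamma$ and $\Lambda^2-\Gamma$ is nondecreasing.
\end{assumption}

\noindent
This is \cite[Assumption~2.1]{GHW} without absolute continuity, which we do not
need. The survival functions of $T$, $C$ and $T\wedge C$ are
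$S_T=e^{-\Lambda^1}$, $S_C=e^{-\Lambda^2}$ and $e^{-\Lambda^{12}}$.

\subsection{Complete and binary observations}

Put $Z=T\wedge C$, and let $\Delta$ equal $1$, $0$ or $2$ according as $T<C$,
$T>C$ or $T=C$. A complete observation is the pair $(Z,\Delta)$. A binary
observation is the pair $(Z,\delta)$, where $\delta=\mathbf 1_{\{T\le C\}}$.

\section{Max-Stability and the Common Clock}
\label{sec:clock}

If $\Lambda^1$ and $\Lambda^2$ are unbounded, then $S_T$ and $S_C$ take every
value in $(0,1]$. By \eqref{eq:law}, the survival copula of $(T,C)$ is then
determined on $(0,1]^2$ by
\begin{equation}\label{eq:copula}
\Cop(u,v)=uv\,e^{\Gamma(t\wedge s)}
\qquad\text{whenever}\qquad
u=e^{-\Lambda^1(t)},\quad v=e^{-\Lambda^2(s)}.
\end{equation}

\begin{definition}[Max-stability]
We call $\Cop$ \emph{max-stable at} $(u,v)$ when $\Cop(u^r,v^r)=\Cop(u,v)^r$ for
every $r>0$, and \emph{max-stable} when this holds at every point of $(0,1]^2$.
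\end{definition}

\noindent
The case $\Gamma\equiv0$ must be set aside, since it gives the max-stable copula
$uv$ whatever the margins are. The next statement is \cite[Theorem~3.3]{GHW}.

\begin{theorem}[Common-clock characterization]\label{thm:main}
Let $\Gamma\not\equiv0$, and let $\Lambda^1,\Lambda^2$ be continuous, strictly
increasing and unbounded. The copula $\Cop$ is max-stable if and only if
\begin{equation}\label{eq:clock}
\Lambda^1=\lambda_1\psi,\qquad
\Lambda^2=\lambda_2\psi,\qquad
\Lambda^{12}=\lambda_{12}\psi
\end{equation}
for some $\lambda_1,\lambda_2,\lambda_{12}>0$ and some continuous, strictly
increasing, unbounded function $\psi$ with $\psi(0)=0$. Reductions of this form
are admissible exactly when
\begin{equation}\label{eq:constraints}
\max(\lambda_1,\lambda_2)\le\lambda_{12}\le\lambda_1+\lambda_2.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the earlier proof]
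The necessity proof in \cite[Appendix~A.2]{GHW} is also elementary. It writes
max-stability as the homogeneity of $\Gamma\{R_1(x)\wedge R_2(y)\}$, where
$R_i=(\Lambda^i)^{-1}$. For each $x$ and $r$, it uses $R_2(y)\to\infty$ to find a
$y$ for which the second argument is inactive both before and after scaling. It
then solves the resulting equation for $\Gamma\circ R_1$, repeats these steps for
the other margin, and eliminates $\Gamma$ between the two solutions. The proof in
Appendix~\ref{sec:proof-main} has no auxiliary large coordinate, no functional
equation to solve, and no separate treatment of the margins. It derives one
identity and reads it in both directions. The constants come out explicitly, as
$\lambda_J=\Lambda^J(t)$ for any fixed $t$ with $\Gamma(t)\ne0$.
\end{remark}

\noindent
Since our argument starts only from diagonal points $(t,t)$, it gives the common
clock under a weaker hypothesis. It also covers flat portions, for which
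\cite[Remark~3.4]{GHW} suggests generalized inverses.

\begin{corollary}[Diagonal criterion and flat portions]\label{cor:diag}
Let $\Gamma\not\equiv0$, and let $\Lambda^1,\Lambda^2$ be unbounded but not
necessarily strictly increasing. The following are equivalent:
\begin{enumerate}
\item[i)] $\Cop$ is max-stable;
\item[ii)] $\Cop$ is max-stable at $(S_T(t),S_C(t))$ for every $t>0$;
\item[iii)] \eqref{eq:clock} holds with positive constants and a continuous,
nondecreasing, unbounded function $\psi$ with $\psi(0)=0$.
\end{enumerate}
\end{corollary}

\section{Identification}
\label{sec:ident}

Taking $\Psi=\Lambda^{12}$ as the clock turns
\eqref{eq:clock}--\eqref{eq:constraints} into the normalized model
\begin{equation}\label{eq:normalized}
\Lambda^1=a\Psi,\qquad \Lambda^2=b\Psi,\qquad \Lambda^{12}=\Psi,
\qquad a,b\in(0,1],\quad a+b\ge1,
\end{equation}
where $\Psi$ is continuous, strictly increasing and unbounded, with $\Psi(0)=0$.
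As in \cite{GHW}, the independent boundary $a+b=1$ is included. For completeness,
we recall what the data identify in this model
\cite[Theorems~4.2 and~4.7]{GHW}.

\begin{proposition}[Identification under a common clock]\label{prop:ident}
In the model \eqref{eq:normalized}, put $p_0=1-a$, $p_1=1-b$ and $p_2=a+b-1$.
Then
\begin{equation}\label{eq:observed}
\Pp(Z>t,\,\Delta=j)=p_j\,e^{-\Psi(t)},\qquad t\ge0,\quad j=0,1,2.
\end{equation}
Thus $Z$ and $\Delta$ are independent, and the law of $(Z,\Delta)$ determines
$(\Psi,a,b)$. The law of $(Z,\delta)$ determines $(\Psi,a)$. For $0<a<1$, the
values of $b$ compatible with it are exactly those in $[1-a,1]$.
\end{proposition}

\noindent
We derive \eqref{eq:observed} from the three-shock construction of \cite{MO},
which avoids differentiating \eqref{eq:law}. This device is not new. It generates
the simulated data in \cite{GHW}, and \cite[Section~3.2]{EBH} uses it to show
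nonidentification in the exponential case. For the equivalence between
proportional cause-specific hazards and independence of time and cause, see
Kochar and Proschan \cite{KP}.

\section{Conclusion and Discussion}
\label{sec:conclusion}

The common clock comes from a symmetry. The dependence term in \eqref{eq:law} is
governed by the earlier of two times, so max-stability ties the growth of
$\Gamma$ to the larger marginal growth factor. Reversing the comparison inverts
both factors and swaps the larger with the smaller, so they must be equal. Our
simplification concerns this structural theorem; the estimation and testing
results of \cite{GHW} are not revisited here.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

Given $t,s\ge0$ and $r>0$, let $t'$ and $s'$ be the times at which
\begin{equation}\label{eq:primes}
\Lambda^1(t')=r\Lambda^1(t),\qquad \Lambda^2(s')=r\Lambda^2(s).
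\end{equation}
If $(t,s)$ corresponds to $(u,v)$ in \eqref{eq:copula}, then $(t',s')$
corresponds to $(u^r,v^r)$. The equality $\Cop(u^r,v^r)=\Cop(u,v)^r$ therefore
reads
\begin{equation}\label{eq:ms}
\Gamma(t'\wedge s')=r\,\Gamma(t\wedge s).
\end{equation}

\paragraph{Necessity.}
Take any $t,\tau>0$, in either order, and put $r_i=\Lambda^i(\tau)/\Lambda^i(t)$
for $i=1,2$. Choose $s=t$ and $r=\max(r_1,r_2)$ in \eqref{eq:primes}. Then
$\Lambda^1(t')\ge\Lambda^1(\tau)$ and $\Lambda^2(s')\ge\Lambda^2(\tau)$, with
equality in at least one of the two. By strict increase, $t'\wedge s'=\tau$, so
\eqref{eq:ms} gives
\begin{equation}\label{eq:max}
\Gamma(\tau)=\max(r_1,r_2)\,\Gamma(t).
\end{equation}
Exchanging $t$ and $\tau$ replaces each $r_i$ by $1/r_i$, and so turns
\eqref{eq:max} into
\begin{equation}\label{eq:min}
\Gamma(\tau)=\min(r_1,r_2)\,\Gamma(t).
\end{equation}
Now fix $t$ with $\Gamma(t)\ne0$. By \eqref{eq:max} and \eqref{eq:min},
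\begin{equation}\label{eq:ratios}
\frac{\Lambda^1(\tau)}{\Lambda^1(t)}
=\frac{\Lambda^2(\tau)}{\Lambda^2(t)}
=\frac{\Gamma(\tau)}{\Gamma(t)}
=:\psi(\tau)
\end{equation}
for every $\tau>0$, and trivially for $\tau=0$. Since
$\Lambda^{12}=\Lambda^1+\Lambda^2-\Gamma$, this is \eqref{eq:clock} with
$\lambda_J=\Lambda^J(t)$. The function $\psi$ inherits the required properties
from $\Lambda^1$. The constants are positive because $t>0$ and
$\Lambda^{12}\ge\Lambda^1$.

\paragraph{Sufficiency.}
Under \eqref{eq:clock}, the relations \eqref{eq:primes} say that
$\psi(t')=r\psi(t)$ and $\psi(s')=r\psi(s)$. Taking minima gives
$\psi(t'\wedge s')=r\psi(t\wedge s)$. As $\Gamma$ is a multiple of $\psi$,
\eqref{eq:ms} follows.

\paragraph{Admissibility.}
Under \eqref{eq:clock}, the three functions in Assumption~\ref{ass:adm} are
$\psi$ multiplied by $\lambda_1+\lambda_2-\lambda_{12}$,
$\lambda_{12}-\lambda_2$ and $\lambda_{12}-\lambda_1$. They are nondecreasing
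exactly when these numbers are nonnegative, which is \eqref{eq:constraints}.
\qed

\subsection{Proof of Corollary~\ref{cor:diag}}

The equations \eqref{eq:primes} still have solutions. By \eqref{eq:copula}, the
equality $\Cop(u^r,v^r)=\Cop(u,v)^r$ is equivalent to \eqref{eq:ms} for any
choice of them. The sufficiency argument above thus proves
iii)$\Rightarrow$i), and i)$\Rightarrow$ii) is immediate.

Assume ii), and fix $t$ with $\Gamma(t)>0$. Since $0\le\Gamma\le\Lambda^i$, the
ratios $r_1,r_2$ are defined for every $\tau\ge0$. If both vanish, then
$\Gamma(\tau)=0$ and \eqref{eq:ratios} holds. Otherwise, suppose for instance
that $r=\max(r_1,r_2)=r_1>0$. In \eqref{eq:primes} with $s=t$, take $t'=\tau$.
Because $r\Lambda^2(t)\ge\Lambda^2(\tau)$, the intermediate value theorem
provides a solution $s'\ge\tau$. This gives \eqref{eq:max}. In particular
$\Gamma(\tau)>0$, so $t$ and $\tau$ may be exchanged, which gives
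\eqref{eq:min}. Hence \eqref{eq:ratios} holds for all $\tau\ge0$, and iii)
follows as before. \qed

\subsection{Proof of Proposition~\ref{prop:ident}}

Let $X_0,X_1,X_2$ be independent exponential variables with rates $p_0,p_1,p_2$,
a zero rate meaning $X_j=\infty$. The rates sum to one. The pair
$\bigl(\Psi^{-1}(X_1\wedge X_2),\,\Psi^{-1}(X_0\wedge X_2)\bigr)$ has survival
function
\[
\exp\{-p_1\Psi(t)-p_0\Psi(s)-p_2\Psi(t\vee s)\}
=\exp\{-a\Psi(t)-b\Psi(s)+p_2\Psi(t\wedge s)\},
\]
which is \eqref{eq:law}, so we may take this pair as $(T,C)$. Then
$\Psi(Z)=\min_jX_j$, and almost surely $\Delta$ is the index attaining the
minimum. Therefore
\[
\Pp(Z>t,\,\Delta=j)
=\int_{\Psi(t)}^\infty p_je^{-p_jx}\,e^{-(1-p_j)x}\,\mathrm dx
=p_je^{-\Psi(t)}.
\]
This proves \eqref{eq:observed}, from which $\Psi(t)=-\log\Pp(Z>t)$,
$a=1-\Pp(\Delta=0)$ and $b=1-\Pp(\Delta=1)$. Merging $j=1$ with $j=2$ gives
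\[
\Pp(Z>t,\,\delta=1)=ae^{-\Psi(t)},\qquad
\Pp(Z>t,\,\delta=0)=(1-a)e^{-\Psi(t)}.
\]
These functions determine $(\Psi,a)$ and do not involve $b$. The compatible
values of $b$ are thus all those allowed by \eqref{eq:normalized}, namely
$[1-a,1]$ when $0<a<1$. \qed

\end{document}
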